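\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Cr}{\mathscr{C}}
\newcommand{\Pv}{\mathbf{P}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\Xv}{\mathbf{X}}
\newcommand{\mais}{\beta_{\rm MAIS}}
\newcommand{\smais}{\beta_{\text{\rm S-MAIS}}}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\title{A Simple Proof of the Secure MAIS Bound\\
by Removing Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In index coding with security constraints on receivers, each receiver
must decode its own message while learning nothing about any single
message prohibited to it. For deterministic codes with zero error and
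zero leakage, Liu, Sadeghi, Aboutorab, and Sharififar derived the secure
maximum acyclic induced subgraph (S-MAIS) bound on the broadcast rate
from a polymatroidal outer bound. We give a short proof of their bound,
in the same model, that uses no information inequality. We show that the
decoders of a secure code still work when an explicit part of their side
information is replaced by zeros. The S-MAIS bound then follows from the
ordinary MAIS bound for the reduced side information graph. The latter
is at least as tight for every feasible problem, and strictly tighter
for a five-message example. The two feasibility conditions of Liu et al.
follow as well.
\end{abstract}

\section{Introduction}\label{sec:intro}

In the index coding problem of Birk and Kol \cite{birk}, one broadcast
serves several receivers, each of which already holds some of the
messages; see \cite{survey} for a survey. The most basic converse is the
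maximum acyclic induced subgraph (MAIS) bound of Bar-Yossef et al.
\cite{mais}.

Dau et al. \cite[Section IV-E]{dau} considered linear codes that hide
certain messages from the receivers themselves. Narayanan et al.
\cite{private} studied the case where this applies to every message that
a receiver neither holds nor wants. For arbitrary prohibited sets, Liu
et al. \cite{source} gave a coding scheme, a polymatroidal outer bound,
the secure MAIS (S-MAIS) bound, and two necessary conditions for
feasibility. Their converse development culminates in the S-MAIS bound
\cite[Theorem 4]{source}, which is the theorem we reprove.

The proof in \cite{source} has four stages. The first establishes six
properties of a conditional entropy function $g$, five of them by
reference to \cite{survey}. The second uses submodularity to show that
$g$ is constant on certain families of sets. The third bounds $g$ on
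acyclic sets. The fourth carries these bounds, by telescoping, through
the recursion that defines the S-MAIS bound. The only other derivation
we know is in \cite{chain}, where the bound follows from a stronger
chain bound built on the same properties of $g$.

Our proof has no counterpart of the polymatroidal bound and needs
neither entropy nor submodularity. It exhibits a single set of messages
that can be decoded one after another once the rest are fixed, and
applies the pigeonhole principle. Our results are the following.
\begin{enumerate}
\item Every secure code is an ordinary index code for a subgraph $\G^*$
of the side information graph, computable in polynomial time
(Theorem \ref{thm:reduction}).
\item The MAIS bound for $\G^*$ implies the S-MAIS bound for every
feasible problem, the infeasible case being trivial
(Theorem \ref{thm:main}). It can be strictly tighter
(Example \ref{ex:strict}).
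\item The same argument yields both feasibility conditions of
\cite{source} (Corollary \ref{cor:feasible}).
\end{enumerate}
All results concern the model of \cite{source}: deterministic encoding,
zero error, and zero leakage.

Section \ref{sec:model} recalls this model, and
Section \ref{sec:reduction} proves the reduction.
Section \ref{sec:bound} completes the proof of the bound and gives the
feasibility conditions and examples. Section \ref{sec:conclusion}
concludes.

We write $[n]\doteq\{1,\dots,n\}$. For $S\subseteq[n]$, we write
$S^c\doteq[n]\setminus S$ and $\xv_S\doteq(x_i,i\in S)$.

\section{System Model}\label{sec:model}

The messages $X_i\in\{0,1\}^{t_i}$, $i\in[n]$, are independent and
uniform. Receiver $i$ wants $X_i$ and holds $\Xv_{A_i}$, where
$i\notin A_i$. Its interfering set is $B_i\doteq(A_i\cup\{i\})^c$, and
its prohibited set is some $P_i\subseteq B_i$. The side information
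graph $\G$ on $[n]$ has an edge from $j$ to $i$ when $j\in A_i$. We
denote the problem by $(\G,\Pv)$, where $\Pv=(P_i,i\in[n])$.

An \emph{index code} consists of an encoder $\phi$, mapping message
tuples to $\{0,1\}^r$, and decoders $\psi_i$ such that
\begin{align}
\psi_i(\phi(\xv),\xv_{A_i})=x_i,\qquad \forall \xv,\ i\in[n].
\label{eq:decoding}
\end{align}
Put $Y=\phi(\Xv)$. The code is \emph{secure} if $I(X_j;Y|\Xv_{A_i})=0$
for all $i$ and $j\in P_i$. As $X_j$ is independent of $\Xv_{A_i}$, this
says exactly that
\begin{align}
X_j\text{ is independent of }(Y,\Xv_{A_i}),\quad \forall j\in P_i.
\label{eq:security}
\end{align}

The capacity region $\Cr(\G,\Pv)$ is the topological closure of the set
of rate tuples $(R_i=t_i/r,\ i\in[n])$ of secure codes. Let
$C_{\rm sym}$ be the largest $R$ with $(R,\dots,R)\in\Cr(\G,\Pv)$. The
broadcast rate is $\beta(\G,\Pv)\doteq1/C_{\rm sym}$. The problem is
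\emph{feasible} if $C_{\rm sym}>0$; otherwise $\beta(\G,\Pv)=\infty$.

A set $U$ is \emph{acyclic in} $\G$ if the induced subgraph $\G|_U$ has
no directed cycle. The largest size of such a set is $\mais(\G)$.

\section{A Reduction to Non-Secure Index Coding}\label{sec:reduction}

If $j\in P_i$, then any change to message $j$ can be hidden by changing
the other messages in $B_i$. We iterate this observation, using the
attribute closure familiar from the theory of functional dependencies
\cite{beeri}.

\begin{definition}\label{def:closure}
Starting from $S\subseteq[n]$, add a new element $j$ whenever, for some
$i$, we have $j\in P_i$ and the current set contains
$B_i\setminus\{j\}$. The final set is denoted by $\cl(S)$. The
\emph{reduced graph} $\G^*$ is the side information graph of the sets
\[
A_u^*\doteq A_u\setminus\cl(B_u),\qquad u\in[n].
\]
\end{definition}

The set $\cl(S)$ is the smallest superset of $S$ that admits no further
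addition. Hence it does not depend on the order of additions, and
$S'\subseteq S$ implies $\cl(S')\subseteq\cl(S)$.

\begin{lemma}\label{lem:rewrite}
Fix a secure code and a set $S\subseteq[n]$. If the tuples $\xv$ and
$\zv$ agree outside $\cl(S)$, then some tuple $\xv'$ with
$\phi(\xv')=\phi(\xv)$ agrees with $\zv$ outside $S$.
\end{lemma}

\begin{IEEEproof}
We undo the additions in reverse order. It thus suffices to pass from
agreement outside $K$ to agreement outside $K\setminus\{j\}$, where
$j\in P_i$ and $B_i\subseteq K$.

By \eqref{eq:security}, the event
$\{Y=\phi(\xv),\ \Xv_{A_i}=\xv_{A_i},\ X_j=z_j\}$ has positive
probability. Take a tuple $\xv'$ in it. By \eqref{eq:decoding},
$x'_i=x_i$. So $\xv'$ differs from $\xv$ only within $B_i\subseteq K$,
and $x'_j=z_j$, as required.
\end{IEEEproof}

\begin{theorem}\label{thm:reduction}
For every secure code for $(\G,\Pv)$ and every $u\in[n]$:
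\begin{enumerate}
\item[(a)] $x_u$ can be decoded from $\phi(\xv)$ and $\xv_{A_u^*}$;
\item[(b)] if $t_u>0$, then $u\notin\cl(B_u)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Let $\xv$ and $\zv$ agree outside $\cl(B_u)$. The tuple $\xv'$ given by
Lemma \ref{lem:rewrite} for $S=B_u$ agrees with $\zv$ on $A_u\cup\{u\}$.
Applying \eqref{eq:decoding} to $\xv'$ gives
\[
\psi_u(\phi(\xv),\zv_{A_u})=z_u.
\]
For (a), obtain $\zv$ from $\xv$ by setting the messages in
$A_u\cap\cl(B_u)$ to zero. If (b) failed, we could take $\zv$ differing
from $\xv$ exactly at $u$, contradicting \eqref{eq:decoding}.
\end{IEEEproof}

\begin{remark}
Lemma \ref{lem:rewrite} is a pointwise analogue of the entropy
equalities in \cite[Lemma 1]{source}. Its starting point, that every
value of a protected message remains possible given the codeword, is
also used in the proof of \cite[Theorem 2]{chain}, there to bound the
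number of codewords from above.
\end{remark}

\section{The S-MAIS Bound and Necessary Conditions for Feasibility}
\label{sec:bound}

\subsection{A Proof of the Lower Bound on the Broadcast Rate}

We first recall how the bound is constructed.

\begin{definition}[Liu et al. \cite{source}]\label{def:smais}
For each $i$ with $P_i\neq\emptyset$ and each $T\subseteq B_i^c$, form
the family
\[
N(i,T)=\{T\cup B_i\}\cup\{(T\cup B_i)\setminus\{j\}:j\in P_i\}.
\]
Merge intersecting families until they are disjoint. The resulting
families $N_1,\dots,N_{\gamma-1}$ are the \emph{$g$-subsets}, and
$N_\gamma$ consists of all remaining subsets of $[n]$. Start with
\[
\rho_k=\max_{S\in N_k}\mais(\G|_S),\qquad k\in[\gamma],
\]
where an empty maximum is $0$. For distinct $k,\ell\in[\gamma-1]$ and
sets $S\in N_k$, $S'\in N_\ell$ with $S'\subseteq S$, perform the update
\begin{align}
\rho_k\leftarrow\rho_\ell+
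\mais(\G|_{\{w\in S\setminus S':\,S'\subseteq B_w\}})
\label{eq:update}
\end{align}
whenever it increases $\rho_k$. When no such update remains, set
$\smais(\G,\Pv)\doteq\max_{k\in[\gamma]}\rho_k$.
\end{definition}

The first assertion below is \cite[Theorem 4]{source}.

\begin{theorem}\label{thm:main}
Every problem $(\G,\Pv)$ satisfies $\beta(\G,\Pv)\ge\smais(\G,\Pv)$. If
the problem is feasible, then moreover
\begin{align}
\beta(\G,\Pv)\ge\mais(\G^*)\ge\smais(\G,\Pv).\label{eq:main}
\end{align}
\end{theorem}

\begin{IEEEproof}
An infeasible problem has $\beta=\infty$, so assume feasibility. Then
some secure code has all $t_u>0$, and Theorem \ref{thm:reduction}(b)
gives $u\notin\cl(B_u)$ for all $u$.

The first inequality is the usual MAIS bound \cite{mais}. Let $U$ be
acyclic in $\G^*$. By Theorem \ref{thm:reduction}(a), a tuple that is
zero outside $U$ can be recovered from its codeword by decoding $U$ in
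topological order. Hence $\sum_{u\in U}t_u\le r$ for every secure code.
So $\sum_{u\in U}R_u\le1$ on $\Cr(\G,\Pv)$, and $\beta\ge|U|$.

For the second inequality, note that all members of $N(i,T)$ have the
same closure, because a missing $j\in P_i$ can be added back. So the
members of a $g$-subset $N_k$ have a common closure $K_k$. Put
$K_\gamma=[n]$. It suffices to show that, at every stage,
\begin{align}
K_k\text{ has a subset of size $\rho_k$ that is acyclic in }\G^*.
\label{eq:invariant}
\end{align}
This holds initially, as $\G^*$ is a subgraph of $\G$. At an update
\eqref{eq:update}, let $U\subseteq K_\ell$ be the set given by
\eqref{eq:invariant}, and let $W\subseteq S$ be an acyclic set attaining
the MAIS term. For each $w\in W$,
\[
U\subseteq\cl(S')\subseteq\cl(B_w),
\]
so $w\notin U$ and $\G^*$ has no edge from $U$ to $w$. Therefore
$U\cup W\subseteq\cl(S)=K_k$ is acyclic in $\G^*$ and has size
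$\rho_\ell+|W|$.
\end{IEEEproof}

\subsection{Two Necessary Conditions for Feasibility}

\begin{corollary}[{\cite[Theorems 3 and 5]{source}}]\label{cor:feasible}
The problem $(\G,\Pv)$ is infeasible if some $g$-subset $N_k$ contains
\begin{enumerate}
\item[(a)] sets $S,S'$ with $S'\cup\{i\}\subseteq S$ and
$S'\subseteq B_i$ for some $i$; or
\item[(b)] a set $S$ with $|S|<\rho_k$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
In case (a), $i\in\cl(S)=\cl(S')\subseteq\cl(B_i)$. By
Theorem \ref{thm:reduction}(b), every secure code has $t_i=0$.

In case (b), suppose that the problem is feasible, and take
$U\subseteq\cl(S)$ as in \eqref{eq:invariant}. The tuples that are zero
outside $U$ have distinct codewords. By Lemma \ref{lem:rewrite} with
$\zv=\mathbf{0}$, each of these codewords also comes from a tuple that
is zero outside $S$. Hence $\sum_{u\in U}R_u\le\sum_{i\in S}R_i$ on
$\Cr(\G,\Pv)$. At a positive symmetric rate this gives $\rho_k\le|S|$, a
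contradiction.
\end{IEEEproof}

\subsection{Examples}

Definition \ref{def:smais} partitions all $2^n$ message sets, whereas
$\G^*$ requires only $n$ closures. Each takes at most $n$ additions,
and each addition is found by checking at most $n^2$ pairs $(i,j)$. The
first example shows how this shortens a calculation. The second shows
that the last inequality in \eqref{eq:main} can be strict.

\begin{example}
In the $9$-message problem of \cite[Examples 1 and 3]{source}, $P_i=B_i$
for all $i$, and the nonempty interfering sets are
\begin{align*}
B_3&=\{1,2,7\}, & B_4&=\{1,2,3,9\},\\
B_5&=\{1,2,6\}, & B_6&=\{1,8\}.
\end{align*}
Receiver $5$ lets us add $6$ to any set containing $\{1,2\}$. Thus
$\{3,6,1\}\subseteq\cl(B_4)$, $\{6,1\}\subseteq\cl(B_3)$, and
$1\in B_6$. So $\{4,3,6,1\}$ is acyclic in $\G^*$, which recovers the
bound $\beta\ge4$ found there.
\end{example}

\begin{example}\label{ex:strict}
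Let $n=5$ and
\[
(B_1,\dots,B_5)=(\emptyset,\emptyset,\{2\},\{1,2\},\{1,3\}),
\]
with $P_4=\{1\}$ and all other prohibited sets empty. As
$1\in\cl(B_3)$, the set $\{5,3,1\}$ is acyclic in $\G^*$. The code
$(x_1\oplus x_2,\ x_3\oplus x_4,\ x_5)$ satisfies \eqref{eq:decoding}
and \eqref{eq:security}. Hence $\beta=\mais(\G^*)=3$.

On the other hand, the only pairs that are not $2$-cycles of $\G$ are
$\{2,3\}$, $\{3,5\}$, $\{5,1\}$, $\{1,4\}$, and $\{4,2\}$. They contain
no triangle, so the largest initial value of $\rho_k$ is $\mais(\G)=2$.
The $g$-subsets are $\{T\cup\{2\},T\cup\{1,2\}\}$ for
$T\subseteq\{3,4,5\}$. The one with $T=\emptyset$ has value $1$ and
admits no update. A positive MAIS term in \eqref{eq:update} needs
$2\in S'\subseteq B_w$, which forces $w\in\{3,4\}$ and
$S'\subseteq\{1,2\}$. Then $\rho_\ell=1$, and the MAIS term is $1$
because $\{3,4\}$ is a $2$-cycle. So no value ever exceeds $2$, and
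$\smais(\G,\Pv)=2$.
\end{example}

\section{Concluding Remarks}\label{sec:conclusion}

The S-MAIS bound follows from the ordinary MAIS bound once we delete
side information that no secure code needs. Security entered only in
Lemma \ref{lem:rewrite}, and only through the positivity of one
probability. All our results therefore hold under the weaker requirement
that no receiver can ever rule out a value of a prohibited message.

Theorem \ref{thm:reduction} also places $\Cr(\G,\Pv)$ inside the
non-secure capacity region of $\G^*$. Any outer bound for ordinary index
coding, applied to $\G^*$, is thus valid for the secure problem. This is
one way to carry such bounds over, a direction proposed in
\cite[Section V]{source}. We do not claim that it recovers the secure
polymatroidal bound of \cite{source} or the chain bound of \cite{chain}.
It would be interesting to know which feasible problems have the same
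broadcast rate as their reduced graph.

\begin{thebibliography}{9}

\bibitem{birk}
Y. Birk and T. Kol, ``Informed-source coding-on-demand (ISCOD) over
broadcast channels,'' in \emph{Proc. IEEE INFOCOM}, 1998,
pp. 1257--1264.

\bibitem{survey}
F. Arbabjolfaei and Y.-H. Kim, ``Fundamentals of index coding,''
\emph{Found. Trends Commun. Inf. Theory}, vol. 14, no. 3--4,
pp. 163--346, 2018.

\bibitem{mais}
Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, ``Index coding with
side information,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 3,
pp. 1479--1494, 2011.

\bibitem{dau}
S. H. Dau, V. Skachek, and Y. M. Chee, ``On the security of index coding
with side information,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, no. 6,
pp. 3975--3988, 2012.

\bibitem{private}
V. Narayanan, J. Ravi, V. K. Mishra, B. K. Dey, N. Karamchandani, and
V. M. Prabhakaran, ``Private index coding,'' in \emph{Proc. IEEE ISIT},
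2018, pp. 596--600. Extended version: arXiv:2006.00257.

\bibitem{source}
Y. Liu, P. Sadeghi, N. Aboutorab, and A. Sharififar, ``Secure index
coding with security constraints on receivers,'' in \emph{Proc. ISITA},
2020. Numbering follows arXiv:2001.07296.

\bibitem{chain}
Y. Liu, L. Ong, P. Sadeghi, N. Aboutorab, and A. Sharififar, ``On
converse results for secure index coding,'' arXiv:2105.07211, 2021.

\bibitem{beeri}
C. Beeri and P. A. Bernstein, ``Computational problems related to the
design of normal form relational schemas,'' \emph{ACM Trans. Database
Syst.}, vol. 4, no. 1, pp. 30--59, 1979.

\end{thebibliography}

\end{document}
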